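# The ART Risk Bound: A Short and Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive and Robust Transfer learning (ART) pipeline of Wang, Wu and Ye (2023) protects against negative transfer by exponential weighting. Its main guarantee is an excess risk bound for regression with a strongly convex loss and sub-exponential noise. We give a short, self-contained proof of this bound. Each weight update is expanded in the exponential series, and the linear term is shown to outweigh all the others in expectation. The proof covers every tuning parameter allowed in the original theorem and also yields the classification bound. Three examples show that the corrections we make to the printed statement are necessary.

## 1 Introduction

Auxiliary data can improve a predictor trained on a small sample, but they can also damage it when they come from a different population. Wang, Wu and Ye (2023), hereafter WWY, address this by fitting one candidate per data source and combining the candidates with exponential weights. Their Theorem 1 states that the combination does almost as well as the candidate that ignores the auxiliary data. Their proof invokes a cumulant inequality (Catoni, 2004, Lemma 3.6.1). It then bounds third moments under a family of tilted weights, compares the variance of the losses with that of the predictions, and applies two exponential moment inequalities.

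Bounds of this type have a long history. The telescoping argument common to them goes back to Barron (1987) and Vovk (1990). Catoni (2004) and Yang (2004) studied the squared loss, and Gu and Zou (2019) studied the asymmetric squared loss. The simplest earlier route that we know for unbounded responses is due to Juditsky, Rigollet and Tsybakov (2008, Theorem 4.2). It requires one to construct a majorant of the moment generating function of a loss difference and to prove that the majorant is concave. They do so for the squared loss in their Corollary 5.5. Audibert (2009), Dalalyan and Tsybakov (2012), and van Erven et al. (2015) give related general conditions, which must likewise be verified for each model. Høgsgaard, Rebeschini and Wegel (2026) give a short proof for weights that are not averaged over time, but they assume a bounded Lipschitz loss.

In this note, we prove the ART bound without a cumulant inequality, tilted weights, a concave majorant, or any cited lemma. We measure the loss of each candidate relative to that of the current aggregate and expand the exponential. Strong convexity makes the weighted linear term negative, and the assumed moments of the noise bound the other terms directly. The individual ideas are not new. The reduction to a one-step inequality is that of Juditsky et al. (2008). Summing moments term by term is the classical proof of Bernstein's inequality, and Cesa-Bianchi, Mansour and Stoltz (2007) use a second-order expansion for bounded losses. Cancelling a variance by curvature appears in WWY, in Høgsgaard et al. (2026), and in the work reviewed by van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2022). Our contribution is to arrange these ideas so that nothing else is needed.

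Section 2 recalls the estimator, and Section 3 states the bounds and compares them with those of WWY. Section 4 gives the examples, and Section 5 concludes. The proofs of the theorems are in the appendix and do not use Section 4.

## 2 Methodology

The primary data are i.i.d. copies of $(\mathbf X,Y)$. They are split into a training part and a test part, and we label the test part $(\mathbf X_i,Y_i)$, $i=1,\dots,\tilde n$. It is independent of the training part and of the $M$ auxiliary samples. Fix a loss $L$, a tuning parameter $\lambda>0$, and initial weights $\pi_0,\dots,\pi_M\ge0$ that sum to one.

**Algorithm 1 (ART, from WWY).**

1. Fit $\hat g^{(0)}$ on the training part. For $m=1,\dots,M$, fit $\hat g^{(m)}$ on the training part together with the $m$th auxiliary sample.
2. Set $w_{m,1}=\pi_m$, and for $i=1,\dots,\tilde n$ set
$$
w_{m,i+1}=\frac{w_{m,i}\exp\{-\lambda L(Y_i,\hat g^{(m)}(\mathbf X_i))\}}{\sum_{j=0}^M w_{j,i}\exp\{-\lambda L(Y_i,\hat g^{(j)}(\mathbf X_i))\}}. \tag{1}
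$$
3. With $\tilde g_i=\sum_{m=0}^M w_{m,i}\,\hat g^{(m)}$, return $\tilde g=\tilde n^{-1}\sum_{i=1}^{\tilde n}\tilde g_i$.

**Remark 1.** The method used to fit the candidates plays no role below. The results therefore also cover the ART-I-AM variant of WWY, in which $m$ ranges over pairs of a data source and a learning algorithm.

## 3 Theory

For an estimator $\hat g$, write $R(\hat g)=EL(Y,\hat g(\mathbf X))$. The expectation is over all the data and an independent pair $(\mathbf X,Y)$. Let $\|\cdot\|_2$ be the $L_2$ norm under the law of $\mathbf X$.

### 3.1 ART for regression

The model is $Y=g(\mathbf X)+\sigma(\mathbf X)\epsilon$, with $E(\epsilon\mid\mathbf X)=0$ and $E(\epsilon^2\mid\mathbf X)=1$. We work under the three assumptions of WWY.

**Assumption 1.** For some $A>0$, each of $|g(\mathbf X)|$, $\sigma(\mathbf X)$ and $|\hat g^{(m)}(\mathbf X)|$, $0\le m\le M$, is at most $A$ almost surely.

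**Assumption 2.** The loss is $L(y,a)=\rho(y-a)$ with $\rho$ differentiable. For some $0<c_1\le c_2$ and all real $t_1,t_2$,
$$
\rho(t_1)-\rho(t_2)-\rho'(t_2)(t_1-t_2)\ge c_1(t_1-t_2)^2,\qquad |\rho'(t_1)-\rho'(t_2)|\le 2c_2|t_1-t_2|.
$$

WWY list two further inequalities, which we do not use. The squared and asymmetric squared losses satisfy the assumption, and both have $\rho'(0)=0$.

**Assumption 3.** The noise is sub-exponential given $\mathbf X$: for some finite $\kappa>0$ and all integers $k\ge2$, $E(|\epsilon|^k\mid\mathbf X)\le(k\kappa)^k$ almost surely.

The case $k=2$ forces $\kappa\ge1/2$. If $\epsilon$ is independent of $\mathbf X$, one may take $\kappa=\sup_{k\ge1}k^{-1}(E|\epsilon|^k)^{1/k}$.

**Theorem 1.** *Let Assumptions 1–3 hold, and put $B=2c_2A+|\rho'(0)|/2$ and $V=11\kappa^2+4$. If*
$$
\lambda B^2V\le c_1, \tag{2}
$$
*then for every $m$ with $\pi_m>0$,*
$$
R(\tilde g)-R(\hat g^{(m)})\le\frac{\log(1/\pi_m)}{\lambda\tilde n}. \tag{3}
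$$
*In particular, equal initial weights give $R(\tilde g)-R(\hat g^{(0)})\le\log(M+1)/(\lambda\tilde n)$.*

Condition (2) includes the whole range of $\lambda$ in WWY. When $\rho'(0)=0$, write $d_1=2c_2A\kappa$, so that (2) becomes
$$
\lambda^{-1}\ge(11d_1^2+16c_2^2A^2)/c_1 .
$$
WWY require both $\lambda^{-1}\ge8e\,d_1A$ and
$$
\lambda^{-1}\ge\Big[16\sqrt2\,d_1^2\exp(e^2d_1^2/2)+32c_2^2A^2\exp\{1/(16e^2d_1)\}\Big]\frac{\exp(2\lambda c_2A^2)}{2c_1}. \tag{4}
$$
Each exponential in (4) is at least one, and $8\sqrt2>11$. Hence (4) alone implies (2).

**Remark 2.** The theorem printed in WWY differs in three places from what its proof addresses. In each place we follow the proof, because the literal statement is false.

- It has $\log M$, although there are $M+1$ candidates and the proof ends with $\log(1/\pi_m)$. See Example 4.1.
- Its constants presuppose $\rho'(0)=0$, since the proof bounds the moments of $\rho'(\sigma\epsilon)$ by those of $2c_2A\epsilon$. Theorem 1 allows any value of $\rho'(0)$. See Example 4.2.
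- It writes $d_1$ with unconditional moments, although the assumption and the proof concern moments given $\mathbf X$. The two agree when $\epsilon$ is independent of $\mathbf X$. See Example 4.3.

### 3.2 ART for classification

Now let $Y\in\{0,1\}$ and $g(\mathbf X)=P(Y=1\mid\mathbf X)$. As in WWY, take $\lambda=1$ and the cross entropy $L(y,q)=-y\log q-(1-y)\log(1-q)$.

**Assumption 4.** For each $m$, there is $A_m\in(0,1/2)$ such that $A_m\le\hat g^{(m)}\le1-A_m$.

**Theorem 2.** *Under Assumption 4, for every $m$ with $\pi_m>0$,*
$$
E\|\tilde g-g\|_2^2\le\frac{E\|\hat g^{(m)}-g\|_2^2}{2A_m(1-A_m)}+\frac{\log(1/\pi_m)}{2\tilde n}.
$$

The proof of Theorem 2 in WWY gives the coefficient $2/A_m^2$ and the remainder $2\log(1/\pi_m)/\tilde n$. Both are smaller here by a factor of at least four.

## 4 Examples

These examples justify Remark 2. In each, the candidates are fixed functions and the initial weights are equal.

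**Example 4.1 (the logarithm is sharp).** We adapt a two-valued construction of Høgsgaard et al. (2026, Proposition 1). Take the squared loss, $g=\sigma=0$, a random sign $\epsilon$, and $A=2$. Let $\hat g^{(0)}=1$ and $\hat g^{(m)}=1+u$ for $m\ge1$, where $0<u\le1$. With $v_i=1-w_{0,i}$, the excess risk is at least $2u\sum_iv_i/\tilde n$. By concavity of the logarithm,
$$
\log\frac{w_{0,i+1}}{w_{0,i}}=-\log\{1-v_i+v_ie^{-\lambda u(2+u)}\}\le\lambda u(2+u)v_i .
$$
Summing over $i$ gives
$$
\lambda\tilde n\{R(\tilde g)-R(\hat g^{(0)})\}\ge\frac{2}{2+u}\log\{(M+1)\,w_{0,\tilde n+1}\}.
$$
Let $\tilde n\to\infty$, so that $w_{0,\tilde n+1}\to1$, and then let $u\to0$. Thus, for every $M\ge1$ and $\lambda>0$, no smaller number can replace $\log(M+1)$.

**Example 4.2 (the dependence on $\rho'(0)$).** In the same model, take $\tilde n=1$, $u=1$ and $\rho(t)=(t-\beta)^2$ with $\beta>0$. Then $c_1=c_2=1$, so the printed conditions on $\lambda$ do not involve $\beta$. The excess risk is at least $2\beta M/(M+1)$, which is unbounded in $\beta$.

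**Example 4.3 (conditional moments are needed).** Take the squared loss, $g=0$, $\sigma=A=1$, $M\ge2$, and an even $\tilde n\ge M^M$. Let $\mathbf X$ equal each of $1,\dots,M$ with probability $M/(2\tilde n)$, and $0$ otherwise. Given $\mathbf X=0$, let $\epsilon$ be a random sign. Given any other value, let $\epsilon$ equal each of $\pm M$ with probability $1/(2M^2)$, and $0$ otherwise. The candidates are $\hat g^{(0)}=0$ and $\hat g^{(m)}(\mathbf x)=I(\mathbf x=m)$ for $m\ge1$.

We have $E\epsilon^2=1$, $|\epsilon|\le M$, and $E|\epsilon|^k\le3/2$ for $k\le M$. Hence the unconditional sub-exponential norm lies in $[1/2,1]$, and one fixed $\lambda>0$ meets the printed conditions for all $M$ and $\tilde n$.

Consider the event that exactly one test point has $|\epsilon|=M$, that its noise is positive, and that its index is at most $\tilde n/2$. Its probability is $\frac18\{1-1/(2\tilde n)\}^{\tilde n-1}\ge1/16$. Condition on this event and on the index and covariate value $m$ of that point. The number of other test points with $\mathbf X=m$ then has mean at most $M/2$, so it is at most $M-1$ with probability at least $1/2$.

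When both events occur, at each step $i>\tilde n/2$ candidate $m$ leads every other candidate in cumulative loss by at least $(2M-1)-(M-1)=M$. For large $M$ this gives $w_{m,i}\ge(1+Me^{-\lambda M})^{-1}\ge1/2$, and so $\tilde g(m)\ge1/4$. Therefore
$$
R(\tilde g)-R(\hat g^{(0)})=E\|\tilde g\|_2^2\ge\frac1{32}\cdot\frac{M}{2\tilde n}\cdot\frac1{16},
$$
which exceeds $\log(M+1)/(\lambda\tilde n)$ for large $M$.

## 5 Conclusion

The regression guarantee for ART follows from comparing the linear term of the exponential series with the remaining terms. The comparison needs only strong convexity, a Lipschitz derivative, and the assumed moments of the noise. The remainder in (3) is sharp, while the numerical constants in (2) have not been optimized.

## Appendix A: Technical Proofs

### A.1 Proof of Theorem 1

Define
$$
z_{m,i}=\lambda\big\{L(Y_i,\tilde g_i(\mathbf X_i))-L(Y_i,\hat g^{(m)}(\mathbf X_i))\big\},\qquad S_i=\sum_{m=0}^Mw_{m,i}\,e^{z_{m,i}} .
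$$
The losses are integrable because $\rho$ grows at most quadratically. The update (1) reads $w_{m,i+1}=w_{m,i}e^{z_{m,i}}/S_i$. For $\pi_m>0$, taking logarithms and summing gives
$$
\sum_{i=1}^{\tilde n}z_{m,i}=\log\frac{w_{m,\tilde n+1}}{\pi_m}+\sum_{i=1}^{\tilde n}\log S_i\le\log\frac1{\pi_m}+\sum_{i=1}^{\tilde n}(S_i-1).
$$
The pair $(\mathbf X_i,Y_i)$ is independent of $\tilde g_i$ and $\hat g^{(m)}$, so $Ez_{m,i}=\lambda\{R(\tilde g_i)-R(\hat g^{(m)})\}$. By convexity of the loss,
$$
\lambda\tilde n\{R(\tilde g)-R(\hat g^{(m)})\}\le\log\frac1{\pi_m}+\sum_{i=1}^{\tilde n}E(S_i-1). \tag{A1}
$$

It remains to show that $E(S_i-1)\le0$. Fix $i$, put $a=\tilde g_i(\mathbf X_i)$ and $u_m=\hat g^{(m)}(\mathbf X_i)-a$, and drop the index $i$. Then $\sum_mw_mu_m=0$ and $|u_m|\le2A$. Let $E_*$ denote expectation given the candidates, the earlier test points and $\mathbf X_i$, so that only the noise $\epsilon$ is random. The exponential series gives
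$$
S-1=\sum_mw_mz_m+\sum_mw_m\sum_{k\ge2}\frac{z_m^k}{k!}. \tag{A2}
$$

*The linear term.* Strong convexity gives $z_m\le\lambda\rho'(Y-a)u_m-\lambda c_1u_m^2$. Hence
$$
\sum_mw_mz_m\le-\lambda c_1\sum_mw_mu_m^2 . \tag{A3}
$$

*The other terms.* For $|t|\le A$, Assumptions 1 and 2 give
$$
|\rho'(Y-t)|\le|\rho'(0)|+2c_2A(|\epsilon|+2)\le B(|\epsilon|+2).
$$
By the mean value theorem, $|z_m|\le s(|\epsilon|+2)$ with $s=\lambda B|u_m|$. Condition (2) and $2Ac_1\le B$ give $s\le1/V\le1/(13\kappa)$, so $x:=7\kappa s/3\le7/39$. Since $E_*\epsilon^2=1$ and $\kappa\ge1/2$, Minkowski's inequality yields
$$
E_*z_m^2\le9s^2,\qquad E_*|z_m|^k\le s^k(k\kappa+2)^k\le(kx)^k\quad(k\ge3).
$$
Consecutive terms of the sequence $(kx)^k/k!$ have ratio $x(1+1/k)^k<ex<1/2$. Their sum over $k\ge3$ is thus at most twice its first term, namely $9x^3=49x\kappa^2s^2\le9\kappa^2s^2$. Using $\kappa\ge1/2$ and then (2), we obtain
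$$
E_*\sum_{k\ge2}\frac{|z_m|^k}{k!}\le\Big(\frac92+9\kappa^2\Big)s^2\le Vs^2\le\lambda c_1u_m^2 . \tag{A4}
$$

Substituting (A3) and (A4) into (A2) gives $E_*(S-1)\le0$, and (A1) then gives (3). ∎

### A.2 Proof of Theorem 2

Inequality (A1) used only that the loss is convex and integrable, so it holds here too. For $y\in\{0,1\}$, the function $q\mapsto e^{-L(y,q)}$ is affine. Hence $S_i=1$, and (A1) gives (3) with $\lambda=1$.

Let $D(p,q)=p\log(p/q)+(1-p)\log\{(1-p)/(1-q)\}$, so that $R(\hat g)-R(g)=ED(g(\mathbf X),\hat g(\mathbf X))$. Then (3) reads
$$
ED(g(\mathbf X),\tilde g(\mathbf X))\le ED(g(\mathbf X),\hat g^{(m)}(\mathbf X))+\frac{\log(1/\pi_m)}{\tilde n}.
$$
For $p\in[0,1]$ and $q\in(0,1)$,
$$
2(p-q)^2\le D(p,q)\le\frac{(p-q)^2}{q(1-q)}.
$$
The lower bound is Pinsker's inequality, and the upper bound follows from $\log t\le t-1$. Apply the lower bound to $\tilde g$ and the upper bound to $\hat g^{(m)}$, for which $q(1-q)\ge A_m(1-A_m)$. ∎
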